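# Tower-Type Lower Bounds for Monte Carlo Tree Search on Random Game Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

I study how many simulations Monte Carlo tree search needs on an average game. UCT is known to need a tower of exponentials on a specially built instance. I show that it needs just as fast a growth rate in the classical random model: a complete $K$-ary minimax tree of depth $D$ whose leaves have independent, uniformly distributed win probabilities. Until the number of simulations reaches a tower of height $\Omega(D)$, no use of the data collected by UCT finds the best move with probability above $1/K+e^{-\Omega(D)}$. For PUCT, the selection rule of AlphaZero, the same holds for $\exp(2^{\Omega(D)})$ simulations. Upper bounds of the same form show that both results are tight up to the constant multiplying $D$. By comparison, sampling all leaves equally finds the best move with $e^{O(D)}$ simulations.

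## 1 INTRODUCTION

Monte Carlo tree search chooses a move by simulating a game many times, with a bandit algorithm selecting the move at every position. Its best-known form is UCT (Kocsis and Szepesvári, 2006), which uses the UCB index of Auer et al. (2002). The AlphaZero family uses a variant called PUCT (Silver et al., 2017).

Both rules have very poor worst cases. Coquelin and Munos (2007) built a chain of depth $D$ on which UCT needs a tower of $\Omega(D)$ exponentials to find the best reward. Orseau and Munos (2024) repaired the proof for bounded rewards and gave a doubly exponential bound for PUCT. However, every reward in this chain is placed so as to mislead the search. These results leave open whether the slowness affects more than a negligible set of games.

For alpha-beta search, the corresponding question was answered long ago by drawing the leaf values independently at random (Knuth and Moore, 1975; Pearl, 1980). In that model, alpha-beta is much faster than its worst case. This work answers the question for UCT and PUCT, with each leaf returning a random win or loss. Their average case has the same type of growth as the known worst-case bounds. Moreover, for a budget of this type, they do essentially no better than a random guess.

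### 1.1 Contributions

Write $\exp^{(h)}$ for the $h$-fold iterated exponential, and $\mathrm{tow}(h)=\exp^{(h)}(1)$. The branching factor $K\ge2$ and the exploration constant $c>0$ are arbitrary and fixed. The constant $\alpha>0$ depends only on $K$.

- Section 2 defines the model.
- Section 3 shows that after at most $\mathrm{tow}(\lceil\alpha D\rceil)$ simulations of UCT, every recommendation is correct with probability at most $1/K+e^{-\alpha D}$.
- Section 4 proves the same for at most $\exp(2^{\alpha D})$ simulations of PUCT.
- Section 5 shows that a tower of height $D/2+o(D)$ suffices for UCT, that $\exp(2^D)$ suffices for PUCT, and that $e^{O(D)}$ suffices for uniform sampling.

To my knowledge, no superexponential average-case lower bound was known for either rule.

The main difficulty is to find deep traps inside a random tree. Prescribing every leaf of a subtree of height $2k$ has probability doubly exponentially small in $k$, which only yields traps of height $O(\log D)$. I construct a trap that prescribes only $O(k)$ minimax values and $k$ samples, and that has probability $e^{-O(k)}$.

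### 1.2 Related Works

Shah et al. (2020) explain a gap in the original analysis of UCT and analyze a polynomial bonus instead. The gap is connected to the heavy regret tails of UCB (Audibert et al., 2009). Arora et al. (2021, Section 4.1) show that these tails cause nearly linear expected regret when a UCB-type rule chooses between two UCB learners. The traps below iterate this effect. They also use the idea of Coquelin and Munos (2007) that the alternatives to a path should become more attractive toward the root.

The basic step in a trap is the one used in reward-poisoning attacks: an arm with a depressed early mean loses every index comparison for a very long time (Jun et al., 2018; Zuo, 2024). Here no attacker is present. The first depression comes from unlucky samples, and the later ones come from the search itself.

Minimax trees with stochastic leaves were studied by Teraoka et al. (2014) and Kaufmann and Koolen (2017), who design other algorithms for them. Tesauro et al. (2010) test UCT on such trees with random leaf means. Ramanujan et al. (2010) and Nguyen and Ramanujan (2024) study traps and lookahead pathology for UCT in other families of games.

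That minimax amplifies small independent errors is classical (Nau, 1982; Pearl, 1983). Lemma 3 is a quantitative version of this fact. Its proof is a standard noise-sensitivity recursion (Benjamini et al., 1999; Mossel and O'Donnell, 2003).

## 2 PRELIMINARIES

Consider a complete $K$-ary tree whose root has height $D$ and whose leaves have height $0$. Nodes of odd height belong to Max, and the other internal nodes belong to Min. Replacing each reward $x$ by $1-x$ exchanges the players, so this convention loses no generality.

The leaf means $\mu_\ell$ are independent and uniform on $[0,1]$. Given the means, the samples $X_{\ell,1},X_{\ell,2},\dots$ are independent Bernoulli$(\mu_\ell)$ variables. The value $V(w)$ of a node is the minimax value computed from the means. The *best move* is the child of the root with the same value as the root, and it is almost surely unique. Probabilities are taken over both the means and the samples.

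Let $S_w(s)$ be the total reward of the first $s$ simulations through $w$, and let $M_w(s)=S_w(s)/s$.

> **Algorithm 1: Tree search with bonus $b$**
>
> In each simulation, start at the root and repeat steps 1–3 until a leaf is reached.
>
> 1. Let $t$ be the number of earlier visits to the current node, and $s_a$ the number of earlier visits to its child $a$.
> 2. At a Max node, move to the child with the largest index $M_a(s_a)+b(t,s_a)$.
> 3. At a Min node, move to the child with the smallest index $M_a(s_a)-b(t,s_a)$.
>
> Ties go to the leftmost child. The $s$-th visit to leaf $\ell$ gives reward $X_{\ell,s}$.

The *$n$-record* of $w$ is the list of leaves and rewards in the first $n$ simulations of Algorithm 1 started at $w$. Each decision uses only statistics from the subtree in which it is made. Hence the visits to $w$ during a search from the root follow the record of $w$. I use this to define $S_w(s)$ for every $s$. Disjoint subtrees are independent, and subtrees of equal height are identically distributed.

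A *recommendation after $n$ simulations* is any choice of move, possibly randomized, based on the $n$-record of the root. Examples are the most visited move, the minimax move for the empirical leaf means, and the Bayes-optimal move.

A node has *stage* $i$ if its height is $2i$. Its value has distribution function $\varphi^i$, the $i$-th iterate of
$$\varphi(x)=1-(1-x^K)^K .$$
The map $\varphi$ is an increasing bijection of $[0,1]$ with $\varphi'\le K^2$. Set $\eta=1/(2K^2)$. Since $\varphi(x)\le Kx^2$ and $1-\varphi(x)\le K^2(1-x)^2$,
$$\varphi(x)\le \frac x2\ \text{ for } x\le\eta,\qquad 1-\varphi(x)\le\frac{1-x}2\ \text{ for } x\ge1-\eta. \tag{1}$$

### 2.1 Concentration at the Leaves

Call a leaf *$(\varepsilon,B)$-regular* if $|S_\ell(s)-\mu_\ell s|\le\varepsilon s+B$ for all $s$. Call it *$R$-regular up to $T$* if $|S_\ell(s)-\mu_\ell s|\le R\sqrt s$ for all $s\le T$.

**Lemma 1.** *Given its mean, a leaf fails the first property with probability at most $2e^{-8\varepsilon B}$. It fails the second with probability at most $2(1+\log_2T)e^{-R^2}$.*

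*Proof.* By Hoeffding's lemma, $\exp(\pm8\varepsilon(S_\ell(s)-\mu_\ell s)-8\varepsilon^2s)$ is a supermartingale for either sign. Ville's inequality gives the first bound. For the second, apply Hoeffding's maximal inequality on each block $2^l\le s<2^{l+1}$ with deviation $R2^{l/2}$. ∎

## 3 LOWER BOUND FOR UCT

### 3.1 UCT

UCT is Algorithm 1 with
$$b(t,s)=c\sqrt{\frac{\ln t}{s}}.$$
An unvisited child has an infinite bonus.

**Theorem 1** (UCT Lower Bound). *For every $K\ge2$ there is $\alpha>0$ with the following property. For every $c>0$ and all sufficiently large $D$, any recommendation after $n\le\mathrm{tow}(\lceil\alpha D\rceil)$ simulations of UCT is the best move with probability at most $1/K+e^{-\alpha D}$.*

### 3.2 Traps

Define the levels
$$y_i=\varphi^{-i}(\eta),\qquad z_i=\varphi^{-i}(1-\eta).$$
By (1), $y_i$ increases and $z_i$ decreases. Also $y_i<z_i$. Put
$$\delta_0=\frac{y_1-y_0}{5},\qquad \delta_i=\delta_0K^{-2i},\qquad W_i=\varphi^{-i}\big([y_0+2\delta_0,\;y_1-2\delta_0]\big).$$
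Because $\varphi'\le K^2$, the interval $W_i$ satisfies
$$W_i\subseteq[y_i+2\delta_i,\;y_{i+1}-2\delta_i],\qquad |W_i|\ge\delta_i. \tag{2}$$

Fix a node $u_k$ of stage $k$. List its leftmost path from the bottom as $u_0,v_0,u_1,v_1,\dots,v_{k-1},u_k$. Thus $u_i$ has stage $i$, and $v_i$ is a Max node. I name the surrounding nodes as follows.

- The leaf $u_0$ is the *hidden leaf*.
- For $i<k$, the siblings of $u_i$ are the *decoys* of stage $i$, and the siblings of $v_i$ are *guards*.
- The *anchors* of a decoy of stage $i$ are the nodes of stage $\max(i-3,0)$ in its subtree. A decoy has at most $K^6$ anchors.

The *trap of size $k$* is the event $\mathcal T$ that:

1. for each $i<k$, every anchor of every decoy of stage $i$ has its value in $W_i$;
2. every guard has value greater than $z_k$;
3. the first $k$ samples of the hidden leaf are $0$.

A search rule *holds the trap for $n$ visits* if there is an event $\mathcal E$ with three properties. It is determined by the means and samples in the subtrees of the decoys. It has probability at least $1/2$ given any values of the means. Finally, on $\mathcal T\cap\mathcal E$, the first $n$ visits to $u_k$ reach the hidden leaf at most $k$ times.

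**Proposition 1.** *For every $K\ge2$ there is $\alpha>0$ such that the following holds for all sufficiently large $D$. If a search rule holds the trap of size $k=\lceil\alpha D\rceil$ for $n$ visits, then any recommendation after $n$ simulations is the best move with probability at most $1/K+e^{-\alpha D}$.*

*Proof Sketch of Theorem 1.* After $k$ losses, the hidden leaf looks worse than its decoys, so $v_0$ neglects it for an exponentially long time. During that time $u_1$ looks no better than $y_1$. The next decoys look better than $y_1$, so $v_1$ neglects $u_1$ for exponentially longer again. This repeats $k$ times.

The decoys are large random trees, and they may contain traps of their own. The anchors deal with this. Even the slowest anchor settles near its value by a time that is a tower of about its own stage. All anchors of a decoy have similar values, so the choices made above them hardly affect the decoy's mean. The decoy therefore settles before it is needed.

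In a trap, the unknown mean of the hidden leaf determines whether $V(u_k)$ is low or high. Traps have probability $e^{-O(k)}$, and each further stage multiplies the resulting uncertainty by a constant. For $k=\lceil\alpha D\rceil$, almost no information is left at the root. Full proofs are in Appendices A and B.

**Remark 1.** The theorem limits the information that UCT collects. No change to the final move selection can avoid it.

## 4 LOWER BOUND FOR PUCT

### 4.1 PUCT

PUCT with a uniform policy prior is Algorithm 1 with
$$b(t,s)=\frac{c\sqrt t}{1+s}.$$
An unvisited child is given a fixed default mean $M_a(0)\in[0,1]$, which may depend on the player to move.

### 4.2 Traps for PUCT

**Theorem 2** (PUCT Lower Bound). *Let $\alpha$ be as in Proposition 1. For every $c>0$ and all sufficiently large $D$, any recommendation after $n\le\exp(2^{\alpha D})$ simulations of PUCT is the best move with probability at most $1/K+e^{-\alpha D}$.*

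The trap is unchanged, but each stage now roughly squares the waiting time. This leaves less room for the decoys to settle, so the proof in Appendix C measures their errors on the scale $\sqrt s$.

## 5 UPPER BOUNDS

The next theorem shows that the growth rates above are the right ones, and that the games themselves are far easier.

**Theorem 3.** *Fix $K$ and $c$, and let $D$ be sufficiently large. Each of the following finds the best move with probability at least $1-e^{-D}$:*

1. *the most visited move after $n\ge\exp^{(\lfloor D/2\rfloor+3)}(D)$ simulations of UCT;*
2. *the most visited move after $n\ge\exp(2^D)$ simulations of PUCT;*
3. *the empirical minimax move after sampling all leaves equally, with a total of $e^{O(D)}$ samples.*

Fix any success probability strictly between $1/K$ and $1$. To reach it, UCT needs a tower of height $\Theta(D)$, and PUCT needs $\exp(2^{\Theta(D)})$ simulations. Uniform sampling needs only a polynomial in the number of leaves.

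**Remark 2.** In this model the values of the root moves become close as $D$ grows (Pearl, 1980). As in the classical analysis of alpha-beta, the task is to solve the game exactly. The lower bounds do not assert a constant loss in value.

## 6 CONCLUSION

On random game trees with stochastic leaves, UCT needs a tower of height $\Theta(D)$ simulations to beat guessing by a constant, and PUCT needs doubly exponentially many. Rare traps are enough to cause this, because minimax amplifies the uncertainty they leave.

The results are asymptotic in $D$, and the constant $\alpha$ from the proof is small. Its best value remains open. The analysis also does not cover noiseless leaves, incremental tree expansion, learned priors, or exploration constants that grow with $D$.

# Supplementary Materials

## A PROOFS: FROM TRAPS TO GUESSING

This appendix proves Proposition 1. Assume throughout that the search rule holds the trap of size $k$ for $n$ visits.

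**Lemma 2.** *There is $C=C(K)\ge1$ such that for every $y\in[y_k,z_k]$ and every function $g$ of the $n$-record of $u_k$,*
$$\mathbb E\big(\mathbf 1\{V(u_k)\le y\}-g\big)^2\ge e^{-Ck}.$$

*Proof.* I first bound the probability of the trap. An anchor of stage $j=\max(i-3,0)$ has its value in $W_i$ with probability $|\varphi^j(W_i)|=|W_{i-j}|\ge\delta_3$. A guard is a Max node whose children have some stage $i<k$. Its value exceeds $z_k$ with probability at least $1-\varphi^i(z_k)\ge1-\varphi^i(z_i)=\eta$. The hidden leaf starts with $k$ zeros with probability $1/(k+1)$. These conditions concern disjoint subtrees, so
$$\Pr[\mathcal T\cap\mathcal E]\ge\frac{\delta_3^{K^7k}\,\eta^{Kk}}{2(k+1)}. \tag{3}$$

Let $\mu$ be the mean of the hidden leaf, and suppose $\mathcal T$ holds. The value of a decoy equals that of one of its anchors, so a decoy of stage $i$ has value at most $y_{i+1}$. Induction along the path then gives two implications:

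- If $\mu\le\eta=y_0$, then $V(u_i)\le y_i$ for all $i\le k$, so $V(u_k)\le y$.
- If $\mu>1-\eta=z_0$, then $V(u_i)>z_k$ for all $i\le k$, so $V(u_k)>y$.

Let $\mathcal G$ be generated by the first $k$ samples of the hidden leaf, together with all means and samples of the other leaves. Then $\mathcal T\cap\mathcal E\in\mathcal G$. On this event the $n$-record uses no further sample of the hidden leaf, so $g$ agrees there with a $\mathcal G$-measurable variable.

On the same event, the conditional density of $\mu$ given $\mathcal G$ is $(k+1)(1-x)^k$. The two cases above therefore have conditional probabilities at least $\eta$ and $\eta^{k+1}$. The conditional variance of the indicator is at least their product. Hence
$$\mathbb E\big(\mathbf 1\{V(u_k)\le y\}-g\big)^2\ge\eta^{k+2}\Pr[\mathcal T\cap\mathcal E],$$
and (3) completes the proof. ∎

Let $\mathcal F$ be generated by the $n$-records of all nodes of stage $k$. For a node $w$ of height at least $2k$, write
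$$F_w(y)=\Pr[V(w)\le y\mid\mathcal F].$$
Set $\theta=\eta^K$.

**Lemma 3.** *If $w$ has stage $d\ge k$ and $J=\lfloor(d-k)/2\rfloor$, then for every $y$,*
$$\operatorname{Var}F_w(y)\le\max\{2^{-J},\;e^{Ck}(1+\theta)^{-J}\}.$$

*Proof.* Fix $y\in(0,1)$, as other values are trivial. Let $p_i=\varphi^i(y)$.

Suppose first that $p_{k+J}\notin[\eta,1-\eta]$. By (1), $\min(p_d,1-p_d)\le2^{-J}$. The variable $F_w(y)$ lies in $[0,1]$ and has mean $p_d$, so its variance is at most $2^{-J}$.

Otherwise, (1) implies that $p_i\in[\eta,1-\eta]$ for all $i\le k+J$. In particular $y\in[y_k,z_k]$. For a node $a$ with $p=\mathbb EF_a(y)$, define
$$\rho=\frac{\operatorname{Var}F_a(y)}{p(1-p)}\in[0,1].$$
At stage $k$, the variable $F_a(y)$ is a function of the $n$-record of $a$. Lemma 2 gives
$$1-\rho=\frac{\mathbb E\big(\mathbf 1\{V(a)\le y\}-F_a(y)\big)^2}{p(1-p)}\ge e^{-Ck}. \tag{4}$$

At a Max node, the posterior probability of $\{V\le y\}$ is the product of those of its $K$ children. These are independent and identically distributed, with second moment $p(p+(1-p)\rho)$. The parent therefore has
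$$\rho'=\frac{(p+(1-p)\rho)^K-p^K}{1-p^K}=\sum_{l=1}^K\frac{\binom Kl(1-p)^lp^{K-l}}{1-p^K}\,\rho^l .$$
The coefficients sum to one, so $\rho'\le\rho$. Taking complements gives the same inequality at a Min node.

At a Max node with $p\le1-\eta$, the coefficient of $\rho^K$ is at least $\theta$. Thus $\rho'\le(1-\theta)\rho+\theta\rho^2$, and
$$\frac{\rho'}{1-\rho'}\le\frac{\rho}{1-\rho}\cdot\frac{1-\theta+\theta\rho}{1+\theta\rho}\le\frac1{1+\theta}\cdot\frac{\rho}{1-\rho}.$$
This contraction applies $J$ times between stages $k$ and $k+J$. With (4), it gives $\rho\le e^{Ck}(1+\theta)^{-J}$ at stage $d$. The variance is at most $\rho$. ∎

*Proof (of Proposition 1).* Take $\alpha=\ln(1+\theta)/(50C)$ and $d=\lfloor(D-1)/2\rfloor$. For large $D$, we have $J\ge D/5$ and $Ck\le(D/10)\ln(1+\theta)$. Lemma 3 then bounds the variance at stage $d$ by $(1+\theta)^{-D/10}$.

A child $a$ of the root either has stage $d$ or is a Max node directly above that stage. The variance of a product of independent $[0,1]$ variables is at most the sum of their variances. In both cases,
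$$\sup_y\operatorname{Var}F_a(y)\le\sigma^2:=K(1+\theta)^{-D/10}.$$

Let $F=\mathbb EF_a$ be the prior distribution function of $V(a)$, which is continuous. Put $L=\lceil\sigma^{-1/2}\rceil$, and compare $F_a$ with $F$ at the quantiles $1/L,\dots,(L-1)/L$ of $F$. By monotonicity,
$$\mathbb E\|F_a-F\|_\infty\le\frac1L+(L-1)\sigma\le2\sqrt\sigma .$$

Given $\mathcal F$, the values of the root's children are independent. Let $\pi_a$ be the conditional probability that $a$ is best. When all but one of the values are fixed, this event is a half-line in the remaining value, or is empty. Replacing the posterior laws by the prior one at a time therefore gives
$$\Big|\pi_a-\frac1K\Big|\le\sum_{a'}\|F_{a'}-F\|_\infty .$$

No node of stage $k$ receives more than $n$ visits in $n$ simulations. Hence the $n$-record of the root is $\mathcal F$-measurable. Any recommendation is thus correct with probability at most
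$$\mathbb E\max_a\pi_a\le\frac1K+2K\sqrt\sigma=\frac1K+2K^{5/4}(1+\theta)^{-D/40}.$$
For large $D$, the last term is at most $e^{-\alpha D}$. ∎

## B PROOFS: LOWER BOUND FOR UCT

Call a node $w$ *$(y,B)$-high up to $T$* if $S_w(s)\ge ys-B$ for all $s\le T$. Call it *$(y,B)$-low up to $T$* if $S_w(s)\le ys+B$ for all $s\le T$. When $T$ is omitted, it is infinite. The next two lemmas are deterministic.

**Lemma 4.** *Let $B,\varepsilon>0$ and $g(B)=e^{B/c^2}+K+1+c^4K^2\varepsilon^{-3}$.*

1. *If all children of $w$ are $(y,B)$-high up to $T$, then $w$ is $(y,KB)$-high up to $T$. The same holds for low.*
2. *Suppose a child of a Max node $w$ is $(y,B)$-high up to $T$, with $y\le1$. Its index is at least $y$ whenever $e^{B/c^2}\le t<T$. Moreover, $w$ is $(y-\varepsilon,g(B))$-high up to $T$.*
3. *Suppose a child of a Min node $w$ is $(y,B)$-low up to $T$, with $y\ge0$. Then $w$ is $(y+\varepsilon,g(B))$-low up to $T$.*

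*Proof.* Part 1 follows by summing over the children. Part 3 follows from part 2 by replacing each reward $x$ with $1-x$.

In part 2, assume $y>0$, as the claim is otherwise trivial. Let $t_0=e^{B/c^2}$. After $s\ge1$ visits, the given child has mean at least
$$y-\min(1,B/s)\ge y-\sqrt{B/s}.$$
Its bonus is at least $\sqrt{B/s}$ when $t\ge t_0$, and is infinite when $s=0$. This proves the claim about the index.

Now fix $1\le m\le T$, and let $N_a$ count the selections of child $a$ in the first $m$ visits to $w$. The children last selected at a time $t<t_0$ have total count at most $t_0+1$. Every other selected child had index at least $y$ at its last selection, when its count was $N_a-1$. For such a child,
$$S_a(N_a)\ge yN_a-1-c\sqrt{N_a\ln m}.$$
This also holds when $N_a=1$. Summing and applying Cauchy–Schwarz,
$$S_w(m)\ge ym-(t_0+1)-K-c\sqrt{Km\ln m}.$$
Finally,
$$c\sqrt{Km\ln m}\le c\sqrt K\,m^{3/4}\le\varepsilon m+c^4K^2\varepsilon^{-3}.$$
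The last step follows by considering whether $m^{1/4}\ge c\sqrt K/\varepsilon$. ∎

Define $\Gamma(B)=\exp(B^3/3)$, so that its iterates satisfy $\Gamma^j(B)^3=\exp^{(j)}(B^3)$. Choose $B_*=B_*(K,c)$ such that, for all $B\ge B_*$,
$$\Gamma(B)\ge\max\Big\{K^6B,\;K\big(e^{KB/c^2}+K+1+c^4K^2B^3\big)\Big\}. \tag{5}$$
In particular, $Kg(KB)\le\Gamma(B)$ whenever $B\ge\max(B_*,1/\varepsilon)$.

**Lemma 5.** *Let $w$ have height $2j$ or $2j-1$, and let $B\ge\max(B_*,1/\varepsilon)$. Suppose every leaf in its subtree is $(\varepsilon,B)$-regular. Then $w$ is both $(V(w)-(j+1)\varepsilon,\Gamma^j(B))$-high and $(V(w)+(j+1)\varepsilon,\Gamma^j(B))$-low.*

*Proof.* The case $j=0$ is the hypothesis. Suppose the claim holds at stage $j$, and let $B'=\Gamma^j(B)$.

For the high bound, apply Lemma 4(2) to a best child at the next Max level, and then Lemma 4(1) at the Min level. The additive terms become $g(B')$ and then $Kg(B')$.

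For the low bound, apply Lemma 4(1) at the Max level, and then Lemma 4(3) to a best child at the Min level. The additive terms become $KB'$ and then $g(KB')$.

Each bound loses at most one more $\varepsilon$. By (5), all four additive terms are at most $\Gamma(B')$. ∎

*Proof (of Theorem 1).* I show that for large $k$, UCT holds the trap of size $k$ for $\mathrm{tow}(k)$ visits. Proposition 1 then gives the theorem.

**Time scales.** Define $B_i$ for $i\ge-1$ by $B_0=k^{1/6}$ and $B_{i+1}=\Gamma(B_i)$. For $i\ge0$ put $\tau_i=\lceil B_i^6\rceil$. Then $\tau_0=k$ and $\tau_k\ge\exp^{(k)}(\sqrt k)\ge\mathrm{tow}(k)$.

As $k$ grows, $B_{-1}\to\infty$. For large $k$, (5) therefore gives $B_i\ge K^6B_{i-1}$ for all $i\ge0$. Also $\ln\tau_i\ge2B_{i-1}^3$ and $\ln\tau_{i+1}\le3B_i^3$. Once $k$ is large in terms of $K$ and $c$, it follows that for all $i\ge0$,
$$B_i\ge\max(B_*,1/\delta_i),\qquad K^6B_{i-1}\le\min(B_i,\;c^2\ln\tau_i), \tag{6}$$
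$$\frac{B_i}{\tau_i}+c\sqrt{\frac{\ln\tau_{i+1}}{\tau_i}}\le B_i^{-5}+c\sqrt3\,B_i^{-3/2}<\frac1{B_i}\le\delta_i. \tag{7}$$

**The decoys.** Put $\varepsilon_i=\delta_i/(i+1)$ and $\beta_i=B_{\min(i-1,2)}$. Let $\mathcal E$ be the event that, for each $i<k$, every leaf in a decoy of stage $i$ is $(\varepsilon_i,\beta_i)$-regular. By Lemma 1, its failure probability given the means is at most
$$\sum_{i<k}2K^{2i+1}e^{-8\varepsilon_i\beta_i}.$$
For $i\le2$, the number $\varepsilon_i$ is constant and $\beta_i\to\infty$. For $3\le i<k$, we have $1/\varepsilon_i=e^{O(k)}$ and $\beta_i=\exp(e^{\sqrt k}/3)$. So the sum tends to zero. The same estimates show that $\beta_i\ge\max(B_*,1/\varepsilon_i)$ for large $k$.

Assume $\mathcal T\cap\mathcal E$ from now on. An anchor of a decoy of stage $i$ has stage $j=\max(i-3,0)$. Note that $\Gamma^j(\beta_i)=B_{i-1}$ and $(j+1)\varepsilon_i\le\delta_i$. Apply Lemma 5 and (2) to the anchors, and then apply Lemma 4(1) at most six times. Every decoy of stage $i$ is then
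$$(y_i+\delta_i,\;K^6B_{i-1})\text{-high}\quad\text{and}\quad(y_{i+1}-\delta_i,\;K^6B_{i-1})\text{-low}. \tag{8}$$

**The path.** I prove two claims by induction on $i\le k$:

- $u_i$ is $(y_i,B_i)$-low up to $\tau_i$;
- its first $\tau_i$ visits reach the hidden leaf at most $k$ times.

For $i=0$, both hold because $\tau_0=k$ and the first $k$ samples are zero.

Assume the claims for some $i<k$. Consider a decision at $v_i$ with $t<\tau_{i+1}$ earlier visits, at which $u_i$ has count exactly $\tau_i$. By (7), the index of $u_i$ is less than $y_i+\delta_i$. Since $t\ge\tau_i$, we may combine (6), (8) and Lemma 4(2): each decoy has index at least $y_i+\delta_i$. So $u_i$ is not selected.

Thus $u_i$ receives at most $\tau_i$ of the first $\tau_{i+1}$ visits to $v_i$. The first $\tau_{i+1}$ visits to $u_{i+1}$ include at most $\tau_{i+1}$ visits to $v_i$. This proves the second claim for $i+1$.

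Summing the low bounds of $u_i$ and its decoys shows that $v_i$ is $(y_{i+1}-\delta_i,KB_i)$-low up to $\tau_{i+1}$. Apply Lemma 4(3) with $\varepsilon=\delta_i$. By (5) and (6), $g(KB_i)\le\Gamma(B_i)=B_{i+1}$. Hence $u_{i+1}$ is $(y_{i+1},B_{i+1})$-low up to $\tau_{i+1}$, which is the first claim.

The case $i=k$ shows that UCT holds the trap for $\tau_k\ge\mathrm{tow}(k)$ visits. ∎

## C PROOFS: LOWER BOUND FOR PUCT

Call $w$ *$[y,R]$-high up to $T$* if $S_w(s)\ge ys-R\sqrt s$ for all $s\le T$. Call it *$[y,R]$-low up to $T$* if $S_w(s)\le ys+R\sqrt s$ for all $s\le T$.

**Lemma 6.** *Let $y\in[0,1]$, $R\ge1$ and $h(R)=\sqrt KR^2/(2c)+K(c+1)$. All bounds below are up to the same $T$.*

1. *If all children of $w$ are $[y,R]$-high, then $w$ is $[y,\sqrt KR]$-high. The same holds for low.*
2. *If a child of a Max node $w$ is $[y,R]$-high, its index is at least $y-R^2/(2c\sqrt t)$ for $1\le t<T$. Moreover, $w$ is $[y,h(R)]$-high.*
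3. *If a child of a Min node $w$ is $[y,R]$-low, then $w$ is $[y,h(R)]$-low.*

*Proof.* Part 1 follows from Cauchy–Schwarz, and part 3 is symmetric to part 2.

For part 2, suppose the child has count $s\ge1$. The inequality of arithmetic and geometric means gives
$$\frac R{\sqrt s}\le\frac{c\sqrt t}{2s}+\frac{R^2}{2c\sqrt t}\le\frac{c\sqrt t}{1+s}+\frac{R^2}{2c\sqrt t},$$
which is the index bound. For $s=0$, use $c\sqrt t+R^2/(2c\sqrt t)\ge\sqrt2R\ge y$.

Let $N_a$ count the selections of child $a$ in the first $m\le T$ visits. If $N_a\ge2$, its last selection occurred at a time $t$ with $N_a-1\le t<m$. Comparing indices at that time gives
$$S_a(N_a)\ge yN_a-1-\frac{R^2\sqrt{N_a}}{2c}-c\sqrt m .$$
This is trivial when $N_a\le1$. Summing over the children gives $S_w(m)\ge ym-h(R)\sqrt m$. ∎

Let $A=K^2(c+1+1/c)$. For $R\ge1$, each of $h(R)$, $\sqrt K\,h(R)$, $\sqrt KR$ and $h(\sqrt KR)$ is at most $AR^2$.

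**Lemma 7.** *Let $w$ have height $2j$ or $2j-1$. Suppose all leaves in its subtree are $R$-regular up to $T$, with $R\ge1$. Then $w$ is both high and low up to $T$ with parameters $[V(w),(AR)^{2^j}/A]$.*

*Proof.* Use the induction of Lemma 5, with Lemma 6 in place of Lemma 4. The level does not change, and each stage replaces the coefficient $R'$ by at most $AR'^2$. ∎

*Proof (of Theorem 2).* By Proposition 1, it suffices to show that for large $k$, PUCT holds the trap for $\exp(2^k)$ visits.

**Time scales.** Put
$$R_i=\frac{k^{2^i/8}}A,\qquad\tau_i=\Big\lceil K^{4i}\,k^{(3\cdot2^i+1)/4}\Big\rceil .$$
Then $R_{i+1}=AR_i^2$ and $\tau_0=k$. For large $k$, we also have $R_0\ge K^3$ and $\tau_k\ge\exp(2^k)$. Direct substitution gives
$$\frac{R_i}{\sqrt{\tau_i}}\le\frac{R_i^2}{\sqrt{\tau_i}}\le k^{-1/8}K^{-2i},\qquad\frac{\sqrt{\tau_{i+1}}}{\tau_i}\le\sqrt2K^2\,k^{-1/8}K^{-2i}. \tag{9}$$

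**The decoys.** Let $\mathcal E$ be the event that:

- all leaves in decoys of stage at most $2$ are $(R_0/K^3)$-regular up to $\tau_3$;
- all leaves in the other decoys are $k^{2/3}$-regular up to $\tau_k$.

By Lemma 1, the failure probability given the means is at most
$$O(\ln k)\,e^{-\Omega(k^{1/4})}+e^{O(k)}e^{-k^{4/3}},$$
which tends to zero.

Assume $\mathcal T\cap\mathcal E$. Apply Lemma 7 to the anchors of a decoy of stage $i$, and then apply Lemma 6(1) at most six times. For $i\le2$, the resulting coefficient is at most $R_0\le R_i$. For $i\ge3$, it is at most $K^3(Ak^{2/3})^{2^i/8}/A$, which is at most $R_i$ once $k^{1/3}\ge AK^3$. By (2), the decoy is therefore $[y_i+2\delta_i,R_i]$-high and $[y_{i+1},R_i]$-low up to $\tau_{i+1}$.

**The path.** I prove by induction that $u_i$ is $[y_i,R_i]$-low up to $\tau_i$, and that its first $\tau_i$ visits reach the hidden leaf at most $k$ times. The case $i=0$ holds by the definition of $\mathcal T$.

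Consider a decision at $v_i$ with $\tau_i\le t<\tau_{i+1}$, at which $u_i$ has count $\tau_i$. By Lemma 6(2), the index of a decoy exceeds that of $u_i$ by at least
$$2\delta_i-\frac{R_i^2}{2c\sqrt{\tau_i}}-\frac{R_i}{\sqrt{\tau_i}}-\frac{c\sqrt{\tau_{i+1}}}{\tau_i}.$$
Since $\delta_i=\delta_0K^{-2i}$, (9) shows that this is positive for all $i$ once $k$ is large. Hence $u_i$ receives at most $\tau_i$ of the first $\tau_{i+1}$ visits to $v_i$. This preserves the bound on visits to the hidden leaf.

Summing over the children shows that $v_i$ is $[y_{i+1},\sqrt KR_i]$-low up to $\tau_{i+1}$. By Lemma 6(3), $u_{i+1}$ is $[y_{i+1},R_{i+1}]$-low up to $\tau_{i+1}$. This completes the induction, and the case $i=k$ gives the theorem. ∎

## D PROOFS: UPPER BOUNDS

*Proof (of Theorem 3).* Put $\gamma=e^{-D}K^{-D-1}/2$ and $j=\lfloor D/2\rfloor$. The value of a child of the root equals one of its $K^{D-1}$ leaf means, so its density is at most $K^{D-1}$. Take a union bound over pairs of children. With probability at least $1-e^{-D}/2$, all their values differ by at least $\gamma$. Assume this event, and let $V$ be the value of the root. I treat a Max root. For a Min root, exchange high and low.

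**UCT.** Let $\varepsilon=\gamma/(4(j+1))$ and $B=\varepsilon^{-2}$. By Lemma 1, all leaves are $(\varepsilon,B)$-regular except with probability $2K^De^{-8/\varepsilon}\le e^{-D}/2$. Put $B'=\Gamma^j(B)$. By Lemma 5, the best child is $(V-\gamma/4,B')$-high, and every other child is $(V-3\gamma/4,B')$-low.

Suppose another child is selected with count $s\ge1$ at a time $t\in[e^{B'/c^2},n)$. Lemma 4(2) gives
$$\frac\gamma2\le\frac{B'}s+c\sqrt{\frac{\ln n}s}.$$
Its final count is therefore at most
$$e^{B'/c^2}+2+\frac{4B'}\gamma+\frac{16c^2\ln n}{\gamma^2}. \tag{10}$$
Since $B^3=e^{O(D)}$, for large $D$ we have $n\ge\exp^{(j+3)}(D)\ge\Gamma(B')$. Thus $\gamma^{-2}\le B'\le(3\ln n)^{1/3}$. So (10) is $n^{o(1)}$, which is less than $n/K$, and the best move is the most visited.

**PUCT.** Let $R=D+\ln\ln n$. By Lemma 1, for large $D$ all leaves are $R$-regular up to $n$ except with probability $e^{-D}/2$. Lemma 7 applies to the children of the root with $R'=(AR)^{2^j}/A$. Since $n\ge\exp(2^D)$, we have $2^j\le\sqrt{\ln n}$ and $D=O(\ln\ln n)$. Hence both $R'$ and $1/\gamma$ are $n^{o(1)}$.

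Suppose a suboptimal child receives at least $n/K$ visits. At its last selection, $t\ge s\ge n/K-1$. Lemma 6(2) then gives
$$\gamma\le\frac{R'}{\sqrt s}+\frac{c\sqrt n}{1+s}+\frac{R'^2}{2c\sqrt t}=n^{-1/2+o(1)},$$
which is impossible for large $D$.

**Uniform sampling.** Sample each leaf $\lceil\gamma^{-3}\rceil$ times, for a total of $e^{O(D)}$ samples. By Hoeffding's inequality, every empirical mean has error less than $\gamma/2$, except with probability $2K^De^{-1/(2\gamma)}\le e^{-D}/2$. Taking maxima and minima does not increase the largest error. The empirical minimax move is therefore the best move. ∎
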